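# Counting Strongly Knit Clusters in Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Social networks are sparse. We ask how far sparsity limits the number of $(\alpha,\beta)$-clusters, the internally dense and externally sparse sets of Mishra, Schreiber, Stanton, and Tarjan. Fix rationals $0<\alpha<\beta\le1$, and let $d$ be at least a constant depending on them. For fixed $d$, we show that the maximum number of clusters in a $d$-degenerate graph on $n$ vertices is $\Theta(n^t)$, where $t=\lfloor(1-\alpha)/(\beta-\alpha)\rfloor$, and we list the clusters in expected time of the same order.

When $d$ grows with $n$, we determine the logarithm of the maximum up to a constant factor. The maximum is polynomial in $n$ exactly when $d=2^{O(\sqrt{\log n})}$, $d=(\log n)^{O(1)}$, or $d=O(\log n)$, according as $\beta$ is greater than, equal to, or less than $(1+\alpha)/2$.

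## 1. Introduction

Communities in a social network overlap, and many people belong to none. The $(\alpha,\beta)$-clusters of [Mishra et al. 08] were designed with this in mind. Each member of such a cluster knows at least a $\beta$-fraction of it, and each outsider knows at most an $\alpha$-fraction. The price of allowing overlap is that the list of clusters can be much longer than the list of people.

Mishra et al. control the length of this list with two assumptions. The first is that a cluster $C$ has a $\rho$-champion, a member with at most $\rho|C|$ outside neighbors. The second is that $\beta>\frac12+\frac{\rho+\alpha}{2}$. There are then at most $n$ such clusters of each size, and they can be found in roughly quadratic time. The same paper asks for bounds on the number of general $(\alpha,\beta)$-clusters and for algorithms that work when $\beta<\frac12$, where it expects connectivity assumptions to be needed. It uses the sparsity of social networks to improve running times.

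Can sparsity replace champions and the large gap altogether? Small average degree cannot, since a graph with $O(n)$ edges may contain any graph on $\sqrt n$ vertices. Small maximum degree rules out the highly connected people whom the definition was meant to accommodate. The standard notion between these two is degeneracy. A graph is $d$-degenerate if every subgraph has a vertex of degree at most $d$. In this paper we give matching examples and upper bounds for the number of clusters in such graphs.

### 1.1. Contributions

Fix rationals $0<\alpha<\beta\le1$, and let $N(n,d)$ be the largest number of $(\alpha,\beta)$-clusters in a $d$-degenerate graph on $n$ vertices. All our results assume $d_0\le d\le n$. The constant $d_0$ and all hidden constants depend only on $\alpha$ and $\beta$.

We first find the exact exponent when $d$ is small (Theorem 4.3):

$$\Omega(n^t)\le N(n,d)\le 2^{O(d)}n^t,\qquad t=\left\lfloor\frac{1-\alpha}{\beta-\alpha}\right\rfloor .$$

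All clusters can be listed in expected time $2^{O(d)}n^t$. The algorithm needs no champions and works for $\beta<\frac12$. For fixed $d$ it takes linear time when $\beta>(1+\alpha)/2$. The lower bound uses connected clusters with $0$-champions, so neither assumption can reduce the exponent.

How large can $d$ be before the number of clusters stops being polynomial? Our main result (Theorem 6.6) is that

$$N(n,d)=\begin{cases} n\cdot d^{\Theta(\log d)} & \text{if } \beta>(1+\alpha)/2,\\[2pt] n^{\Theta\left(1+\frac{\log d}{\log(2\log n/\log d)}\right)} & \text{if } \beta=(1+\alpha)/2,\\[2pt] n^{\Theta\left(\log\left(2+\frac{d}{\log n}\right)\right)} & \text{if } \beta<(1+\alpha)/2.\end{cases}$$

The last two lower bounds come from a single algebraic construction, in which at most $d$ vertices cover all the edges other than loops. It shows that when $\beta<(1+\alpha)/2$, any degeneracy that grows faster than $\log n$ permits superpolynomially many clusters.

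## 2. Related Work

In general graphs, a sampling argument lists all clusters in time $n^{O(\log n)}$ [Arora et al. 12]. In [Balcan et al. 13], random graphs are shown to have $n^{\Omega(\log n)}$ clusters in expectation when $\beta=1$ and $\alpha$ is close to $1$. Rubinstein proves that detecting and counting clusters require quasi-polynomial time under the exponential time hypothesis, even for $\alpha=o(1)$ and $\beta=1$ [Rubinstein 17]. These results do not track degeneracy. Copying a $d$-vertex example $n/d$ times yields only $n\cdot d^{O(\log d)}$ clusters within the copies.

Polynomial bounds are known under other restrictions. In [Balcan et al. 13], each member may cast only $O(|C|)$ votes for a community $C$. In [Arora et al. 12], each vertex lies in few communities, and these account for a constant fraction of its edges. Degeneracy implies neither restriction. Our upper bounds in Section 6 borrow a strategy from both papers: confine the search to a few neighborhoods, sample, and then correct the errors.

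Degeneracy is a familiar parameter in clique listing. The maximum number of maximal cliques is $(n-d)3^{d/3}$ when $3\mid d$ and $n\ge d+3$ [Eppstein et al. 10], and all cliques can be covered by $n\cdot d^{O(\log d)}$ dense sets [Alon et al. 25]. Growing a subgraph from a few sources of a degeneracy orientation is standard in subgraph counting [Bressan 21]. Exact exponents for the number of copies of a fixed forest are found in [Huynh and Wood 21], where the lower bound duplicates small pieces around a common core, as our Proposition 4.1 does. None of these works involves external sparsity.

Our main construction follows [Rubinstein 17] in treating vertices as partial views of a codeword and edges as consistency checks. Its building block is the classical symplectic polar graph [Brouwer et al. 89]; the same use of symmetric matrices appears in [Blom 85]. What we add is a very unbalanced choice of views, which keeps the graph sparse, and exact control of degrees, which reaches the case $\beta=(1+\alpha)/2$.

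## 3. Preliminaries

This section fixes notation and records two simple facts.

### 3.1. Notation

Graphs are undirected and, as in [Mishra et al. 08], have a self-loop at every vertex. Thus the neighborhood $\Gamma(v)$ contains $v$. We write $e(v,X)=|\Gamma(v)\cap X|$, counting with multiplicity if $X$ is a list. Loops are ignored in degeneracy, treewidth, and vertex covers. Logarithms are natural. Throughout, $0<\alpha<\beta\le1$ are fixed rationals, $d_0\le d\le n$ with $d_0=d_0(\alpha,\beta)$ sufficiently large, and

$$\gamma=\beta-\alpha,\qquad t=\left\lfloor\frac{1-\alpha}{\gamma}\right\rfloor,\qquad L=\log n,\qquad \ell=\log d,\qquad \lambda=\log\frac{2L}{\ell}\ge\log2 .$$

### 3.2. Clusters and Degeneracy

**Definition 3.1.** [Mishra et al. 08] A nonempty set $C\subseteq V$ is an $(\alpha,\beta)$-*cluster* if $e(v,C)\ge\beta|C|$ for all $v\in C$ and $e(u,C)\le\alpha|C|$ for all $u\notin C$.

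A cluster remains a cluster if we increase $\alpha$, decrease $\beta$, or add isolated vertices. The graph with only loops shows that $N(n,d)\ge n$.

A graph is $d$-degenerate if and only if its vertices can be ordered so that each has at most $d$ later neighbors. Such an order can be computed in linear time [Matula and Beck 83], and we fix one. Let $\Gamma^+(v)$ consist of $v$ and its later neighbors. If $v$ is the first vertex of a cluster $C$ of size $s$, then

$$|\Gamma^+(v)\cap C|\ge\beta s,\qquad\text{and hence}\qquad s\le (d+1)/\beta. \tag{3.1}$$

Put $A=\Gamma^+(v)\cap C$. Since $|C\setminus A|\le(1-\beta)s$, we also have

$$e(u,A)\ge(2\beta-1)s\quad\text{for all }u\in C. \tag{3.2}$$

## 4. Clusters in Graphs of Small Degeneracy

In this section we find the exact exponent of $n$. External sparsity is essential here. If a $d$-clique is joined to an independent set, then the clique together with any $\lfloor(1-\beta)d\rfloor$ other vertices is internally dense. So for $\beta<1$, internal density alone gives an exponent that grows with $d$.

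### 4.1. Clusters with a Common Core

**Proposition 4.1.** *Some graph on $n$ vertices with degeneracy $O(1)$ has $\Omega(n^t)$ clusters of the same size, each of which is connected and has a $0$-champion.*

**Proof.** Fix an integer $s$ such that $z=\alpha s$ and $p=(1-\alpha)s/t$ are positive integers. Take a $z$-clique, called the core, and $r=\lfloor(n-z)/p\rfloor$ disjoint $p$-cliques, called petals. Join each petal completely to the core, and leave any remaining vertices isolated. Placing the core last shows that the degeneracy is at most $z+p-1$.

Let $C$ consist of the core and any $t$ petals, so that $|C|=s$. Every member has at least

$$z+p=\Big(\alpha+\frac{1-\alpha}{t}\Big)s\ge\beta s$$

neighbors in $C$, and every outsider has at most $z=\alpha s$. The set $C$ is connected, and its petal vertices have no outside neighbors. There are $\binom rt=\Omega(n^t)$ such sets. □

### 4.2. Bounding the Number of Clusters

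We now show that no cluster has more than $t$ independent parts. Given $s$, define the *closure* $\mathrm{cl}(K)$ of a set $K$ by repeatedly adding any vertex with more than $\alpha s$ neighbors in the current set. The result does not depend on the order of additions. If $K$ lies in a cluster of size $s$, then by external sparsity so does $\mathrm{cl}(K)$.

**Lemma 4.2.** *Every cluster $C$ of size $s$ equals $\mathrm{cl}(A_1\cup\dots\cup A_t)$ for some vertices $v_i$ and sets $A_i$ with $v_i\in A_i\subseteq\Gamma^+(v_i)$.*

**Proof.** Let $K_0=\varnothing$. While $K_{i-1}\ne C$, let $v_i$ be the first vertex of $C\setminus K_{i-1}$, and put

$$A_i=\Gamma^+(v_i)\cap C,\qquad K_i=\mathrm{cl}(A_1\cup\dots\cup A_i)\subseteq C.$$

By (3.1), $|K_1|\ge\beta s$. For $i\ge2$, the set $K_{i-1}$ is closed, so $e(v_i,K_{i-1})\le\alpha s$. Hence $v_i$ has at least $\gamma s$ neighbors in $C\setminus K_{i-1}$. All of them lie in $A_i$, because $v_i$ comes first in that set. Therefore $|K_i|\ge|K_{i-1}|+\gamma s$.

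If the process lasts $j$ rounds, then $\beta+(j-1)\gamma\le1$, which gives $j\le t$. If $j<t$, repeat the last pair $(v_j,A_j)$. □

### 4.3. Finding the Clusters

Lemma 4.2 leads directly to Algorithm 1.

**Algorithm 1. (Listing all clusters of a $d$-degenerate graph.)**

1. Input: $\alpha,\beta,G,d$. Compute the vertex order.
2. For each positive integer $s\le(d+1)/\beta$ and each choice of $v_i\in A_i\subseteq\Gamma^+(v_i)$, $1\le i\le t$:
   - (a) Set $K=A_1\cup\dots\cup A_t$.
   - (b) While $|K|\le s$ and some $u\notin K$ has $e(u,K)>\alpha s$, add $u$ to $K$.
   - (c) If $|K|=s$ and $K$ is internally dense, output $K$ unless it was output before.

**Theorem 4.3.** *For fixed rationals $0<\alpha<\beta\le1$ and $d_0\le d\le n$,*

$$\Omega(n^t)\le N(n,d)\le\frac{d+1}{\beta}\,2^{td}\,n^t .$$

*Algorithm 1 lists exactly the clusters of $G$, and with hashing it runs in expected time $2^{O(d)}n^t$.*

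**Proof.** The lower bound is Proposition 4.1. Each pair $(v_i,A_i)$ can be chosen in at most $n2^d$ ways, so the upper bound follows from (3.1) and Lemma 4.2. The lemma also shows that every cluster is output. Conversely, a set that leaves step (b) with size $s$ is externally sparse, so every output is a cluster.

It remains to perform the test in step (b) in time $2^{O(d)}$. We use a table of subsets of later neighbors, in the spirit of [Drange et al. 23]. For each $s$, put $a=\lfloor\alpha s\rfloor+1$. For each vertex $u$ and each $a$-subset $S$ of its later neighbors, append $u$ to a list indexed by $S$. This takes time $2^{O(d)}n$.

Given $K$ with $|K|\le s$, first test the $O(d^2)$ vertices of $\bigcup_{v\in K}\Gamma^+(v)$ directly. Any other vertex precedes all its neighbors in $K$. So it has more than $\alpha s$ such neighbors if and only if it is on the list of some $a$-subset of $K$. There are at most $2^s$ such lists. Reading up to $s+1$ entries of each finds a vertex outside $K$ if there is one. □

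To interpret the theorem, fix a large $d$. The worst-case number of $(\frac14,\frac34)$-clusters is linear, that of $(\frac12,\frac34)$-clusters is quadratic, and that of $(\frac1{10},\frac25)$-clusters is cubic. In general $t=1$ exactly when $\beta>(1+\alpha)/2$, which is the gap condition of Mishra et al. with $\rho$ set to zero. The estimate $N(n,d)=n^{t+o(1)}$ holds for all $d_0\le d=o(\log n)$.

## 5. Sparse Graphs with Many Clusters

In this section we construct examples for growing $d$. Here $q$ is a prime and $x\cdot y$ is the standard bilinear form over $\mathbb F_q$.

### 5.1. Cliques from Symmetric Matrices

**Lemma 5.1.** *Let $M$ be a symmetric $b\times b$ matrix over $\mathbb F_q$, and let $x,u\in\mathbb F_q^b$. The equation $y\cdot u=x\cdot My$ has $q^b$ solutions $y$ if $u=Mx$, and $q^{b-1}$ solutions otherwise.*

**Proof.** By symmetry of $M$, the equation says that $y\cdot(u-Mx)=0$. □

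**Proposition 5.2.** $N(n,d)\ge n\cdot d^{\Omega(\log d)}$.

**Proof.** Fix a prime $q\ge1/\alpha$, and let $b$ be the largest integer with $q^{2b}\le d$. On $\mathbb F_q^b\times\mathbb F_q^b$, join $(x,u)$ to $(y,w)$ when $y\cdot u=x\cdot w$. By Lemma 5.1, the set $\{(y,My):y\in\mathbb F_q^b\}$ is a $(1/q,1)$-cluster for each of the $q^{b(b+1)/2}=d^{\Omega(\log d)}$ symmetric matrices $M$. Now take $\lfloor n/d\rfloor\ge n/(2d)$ disjoint copies of this graph. □

### 5.2. Hubs and Followers

The preceding example gains only a linear factor from its $n$ vertices. To gain more, we use a small set of *hubs* and a large independent set of *followers*. A cluster will correspond to a tuple of $h$ symmetric matrices. A follower describes the action of all $h$ matrices on one vector. A hub describes the action of just one linear combination of them, so far fewer hubs are needed. The combinations come from a standard random code.

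**Lemma 5.3.** *Let $0<\theta<1$, $q\ge4^{2/\theta}$, $h\ge1$, and $T\ge2h/\theta$. There are $c_1,\dots,c_T\in\mathbb F_q^h$ such that every nonzero vector of $\mathbb F_q^h$ is orthogonal to at most $\theta T$ of them.*

**Proof.** Choose the vectors independently and uniformly. The probability of failure is at most $q^h2^Tq^{-\theta T}\le(2q^{-\theta/2})^T<1$. □

**Proposition 5.4.** *For every rational $0<\eta<1$ there are integers $k_0,q_0\ge1$ with the following property. Let $q\ge q_0$ be prime, let $b,h\ge1$ be integers, and put $\sigma=k_0h$. Then there is a graph with at most $\sigma q^{2bh}$ vertices and a vertex cover of size at most $\sigma q^{2b}$ that has at least*

$$q^{hb(b+1)/2}$$

*distinct $\big(\eta+\frac1q,\frac{1+\eta}2\big)$-clusters. If $q\ge\sigma$, it has this many $\big(\eta,\frac{1+\eta}2\big)$-clusters.*

**Proof.** Let $k_0\ge8/\eta$ be a multiple of four times the denominator of $\eta$, and let $q_0>\max\{4^{4/\eta},2/(1-\eta)\}$. Put

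$$T=\frac{1+\eta}2\sigma,\qquad \mu=\frac{1-\eta}2\sigma,\qquad P=q^b .$$

Then $T$, $\mu$, and $\eta\sigma$ are positive integers, $T$ is even, and $T+\mu=\sigma$. Since $T\ge4h/\eta$, Lemma 5.3 with $\theta=\eta/2$ supplies vectors $c_1,\dots,c_T$. Since $T$ is even and $0\le\eta\sigma-1<T$, there is an $(\eta\sigma-1)$-regular simple loopless graph $B$ on $\{1,\dots,T\}$.

*The graph.* A hub is a triple $(g,x,u)$ with $1\le g\le T$ and $x,u\in\mathbb F_q^b$. We call $g$ its group. A follower is a triple $(j,y,W)$ with $1\le j\le\mu$, $y\in\mathbb F_q^b$, and $W$ a $b\times h$ matrix. Besides the loops, there are three kinds of edges:

1. Hubs in different groups $g,g'$ are adjacent when $gg'$ is an edge of $B$.
2. Hubs $(g,x,u)$ and $(g,y,w)$ in the same group are adjacent when $y\cdot u=x\cdot w$.
3. A hub $(g,x,u)$ and a follower $(j,y,W)$ are adjacent when $y\cdot u=x\cdot Wc_g$.

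The $Tq^{2b}$ hubs form a vertex cover. The number of vertices is $Tq^{2b}+\mu q^{b(h+1)}\le\sigma q^{2bh}$.

*The clusters.* Let $\mathbf M=(M_1,\dots,M_h)$ be a tuple of symmetric $b\times b$ matrices. Put $M^{(g)}=\sum_i(c_g)_iM_i$, which is again symmetric. Let $W(y)$ be the matrix with columns $M_1y,\dots,M_hy$, so that $W(y)c_g=M^{(g)}y$. Let $C_{\mathbf M}$ consist of all hubs $(g,x,M^{(g)}x)$ and all followers $(j,y,W(y))$. Its size is $s=\sigma P$. Its followers determine $\mathbf M$, so we obtain $q^{hb(b+1)/2}$ distinct sets.

*Degrees of hubs.* Consider any hub $(g,x,u)$. It has $(\eta\sigma-1)P$ neighbors among the hubs of $C_{\mathbf M}$ in other groups. For each $y$, it is adjacent to the hub $(g,y,M^{(g)}y)$, and to each of the $\mu$ followers $(j,y,W(y))$, exactly when $y\cdot u=x\cdot M^{(g)}y$. Apply Lemma 5.1. If the hub belongs to $C_{\mathbf M}$, its number of neighbors in $C_{\mathbf M}$ is

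$$(\eta\sigma-1)P+(1+\mu)P=\frac{1+\eta}2\,s .$$

Otherwise the number is

$$(\eta\sigma-1)P+\frac{1+\mu}{q}P\le\eta s+\Big(\frac\sigma q-1\Big)P .$$

This is at most $(\eta+1/q)s$, and it is at most $\eta s$ when $q\ge\sigma$.

*Degrees of followers.* A follower $(j,y,W)$ is adjacent to the hub $(g,x,M^{(g)}x)$ exactly when

$$x\cdot\big(W-W(y)\big)c_g=0 .$$

If the follower belongs to $C_{\mathbf M}$, it is therefore adjacent to all $TP=\frac{1+\eta}2s$ hubs of $C_{\mathbf M}$. Otherwise $W-W(y)$ has a nonzero row, so $(W-W(y))c_g=0$ for at most $\eta T/2$ values of $g$. Each of these groups contributes $P$ neighbors, and each remaining group contributes $P/q$. The total is at most $(\eta/2+1/q)TP\le\eta s$, because $q\ge2/\eta$. □

The edges of the second kind are what make the case $q\ge\sigma$ work. An outside hub gains $\mu P/q$ neighbors among the followers by accident. It pays for them by losing almost all of its own group.

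### 5.3. Choosing the Parameters

A graph with a vertex cover of size at most $d$ is $d$-degenerate, as one sees by placing the cover last. It remains to choose $q$, $b$, and $h$. When $\beta<(1+\alpha)/2$, a field of constant size suffices.

**Corollary 5.5.** *If $\beta<(1+\alpha)/2$, then $N(n,d)\ge n^{\Omega(\log(2+d/L))}$.*

**Proof.** Fix a rational $\eta$ with $\max\{0,2\beta-1\}<\eta<\alpha$, and fix a prime $q\ge\max\{q_0,1/(\alpha-\eta)\}$. The sets in Proposition 5.4 are then $(\alpha,\beta)$-clusters. Put

$$d'=\min\{d,n^{1/4}\},\qquad b=\left\lfloor\frac{\log\big(d'/(k_0L)\big)}{2\log q}\right\rfloor .$$

Suppose that $b\ge1$, and let $h=\lfloor L/(4b\log q)\rfloor$. Since $b\log q\le L/8$, we have $1\le L/(8b\log q)\le h\le L$. The vertex cover has size at most $k_0Lq^{2b}\le d$, and the graph has at most $k_0L\sqrt n\le n$ vertices. The logarithm of the number of clusters is at least $\frac12hb^2\log q\ge bL/16$.

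Together with $N(n,d)\ge n$, this gives $N(n,d)\ge n^{\max\{1,b/16\}}$ for every value of $b$. Finally, $\max\{1,b\}=\Omega(\log(2+d/L))$. For $d\le n^{1/4}$ this follows from the definition of $b$, and for larger $d$ we have $b=\Omega(L)$. □

When $\beta=(1+\alpha)/2$ there is no slack, and the field must grow with $h$.

**Corollary 5.6.** *If $\beta=(1+\alpha)/2$, then $N(n,d)\ge n^{\Omega(1+\ell/\lambda)}$.*

**Proof.** Take $\eta=\alpha$ and $h=\lfloor L/\ell\rfloor\ge L/(2\ell)$. By Bertrand's postulate, there is a prime $q\ge\max\{q_0,\sigma\}$ with $\log q=O(\lambda)$. Put $b=\lfloor\ell/(4\log q)\rfloor$.

If $b\ge1$, Proposition 5.4 gives $(\alpha,\beta)$-clusters in a graph with a vertex cover of size at most $\sigma q^{2b}\le q^{4b}\le d$. The graph has at most $\sigma q^{2bh}\le q^{4bh}\le d^h\le n$ vertices. Since $b\log q\ge\ell/8$, the logarithm of the number of clusters is at least $\frac12hb^2\log q\ge bL/32$.

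Thus $N(n,d)\ge n^{\max\{1,b/32\}}$ in all cases, and $b+1=\Omega(\ell/\lambda)$. □

## 6. Lifting the Small Degeneracy Assumption

In this section we prove that the three lower bounds of Section 5 are optimal up to the constants in their exponents. In each case we give every cluster a short description from which it can be recovered in polynomial time, and then count descriptions.

We use Hoeffding's inequality [Hoeffding 63] in the following form. If $S$ is a list of $k$ independent uniform samples from a nonempty set $X$, then for every vertex $u$,

$$\Pr\left[\,\left|\frac{e(u,S)}k-\frac{e(u,X)}{|X|}\right|\ge\delta\right]\le2\exp(-2\delta^2k). \tag{6.1}$$

**Lemma 6.1.** *Let $A,U\subseteq V$ be nonempty and let $0<\delta<1$. There is a list $S$ of $k=\lceil\delta^{-2}\log(2|U|)\rceil$ vertices of $A$ such that the estimate $\tilde e(u)=|A|\,e(u,S)/k$ satisfies $|\tilde e(u)-e(u,A)|<\delta|A|$ for all $u\in U$.*

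**Proof.** By (6.1), a random list fails with probability at most $2|U|\cdot(2|U|)^{-2}<1$. □

### 6.1. A Large Gap

When the gap is large, the first vertex of a cluster can play the part that a champion plays in [Mishra et al. 08].

**Proposition 6.2.** *If $\beta>(1+\alpha)/2$, then $N(n,d)\le n\cdot d^{O(\log d)}$.*

**Proof.** Let $C$ be a cluster of size $s$ with first vertex $v$. Put $A=\Gamma^+(v)\cap C$ and $\delta=(2\beta-1-\alpha)/2>0$. By (3.2), members have at least $(\alpha+2\delta)s$ neighbors in $A$. Outsiders have at most $\alpha s$. Apply Lemma 6.1 with $U=\Gamma^+(v)$. Then

$$A=\{u\in\Gamma^+(v):\tilde e(u)>(\alpha+\delta)s\},\qquad C=\{u\in V:e(u,A)>\alpha s\}.$$

So $C$ is determined by $v$, $s$, $|A|$, and a list of $O(\log d)$ vertices of $\Gamma^+(v)$. □

### 6.2. An Arbitrary Gap

In general one neighborhood is not enough. A bounded number of sets $\Gamma^+(v)$ need not even cover most of a cluster, as the followers of Proposition 5.4 show. They can, however, cover enough to determine it. Put

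$$\varepsilon=\gamma^2/16,\qquad\kappa=\lceil1/\varepsilon\rceil,\qquad D=\kappa(d+1).$$

**Lemma 6.3.** *For every cluster $C$ of size $s$ there is a set $U=\Gamma^+(v_1)\cup\dots\cup\Gamma^+(v_\kappa)$ such that $C$ can be computed in polynomial time from $s$ and any set $X$ with $|X\mathbin{\triangle}(C\cap U)|\le\varepsilon s$.*

**Proof.** Start with $U=\varnothing$. While some $v\in C$ has $|\Gamma^+(v)\cap(C\setminus U)|>\varepsilon s$, add $\Gamma^+(v)$ to $U$. There is at least one step by (3.1), and there are at most $\kappa$. Repeat a vertex if necessary to obtain exactly $\kappa$ sets.

Let $R=C\setminus U$. Charging each edge to its earlier end gives

$$\sum_{u\in R}e(u,R)\le2\sum_{u\in R}|\Gamma^+(u)\cap R|\le2\varepsilon s^2 .$$

Hence all but at most $4\varepsilon s/\gamma=\gamma s/4$ vertices $u\in R$ satisfy $e(u,R)\le\gamma s/2$. Each such vertex has

$$e(u,X)\ge(\beta-\gamma/2-\varepsilon)s>(\alpha+\varepsilon)s .$$

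On the other hand, each $u\notin C$ has $e(u,X)\le(\alpha+\varepsilon)s$. Therefore the set

$$Y=X\cup\{u:e(u,X)>(\alpha+\varepsilon)s\}$$

satisfies $|Y\mathbin{\triangle}C|\le\varepsilon s+\gamma s/4<\gamma s/2$. It follows that $C=\{u:e(u,Y)>(\alpha+\gamma/2)s\}$. □

Both $|U|$ and $s$ are at most $D$, and the pair $(U,s)$ can be specified in $n^{O(1)}$ ways. It remains to describe a suitable $X$.

**Proposition 6.4.** $N(n,d)\le n^{O(\log(2+d/L))}$.

**Proof.** Let $C$ be a cluster of size $s$, and take $U$ from Lemma 6.3. Put $r=\lceil L\rceil$. If $s\le r$, record $X=C\cap U$ itself. The number of choices is at most

$$\sum_{i\le r}\binom Di\le\binom{D+r}r\le\exp\big(r+r\log(1+D/r)\big)=n^{O(\log(2+d/L))}.$$

If $s>r$, draw a list $S$ of $k=\lceil2\gamma^{-2}\log(2D/(\varepsilon s))\rceil$ samples from $C$, and let

$$X=\{u\in U:e(u,S)>(\alpha+\gamma/2)k\}.$$

By (6.1), each vertex of $U$ is misclassified with probability at most $\varepsilon s/D$. So some list makes at most $\varepsilon s$ errors, and we record it. There are at most $n^k$ lists, and $k=O(\log(2+d/L))$. □

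### 6.3. The Critical Gap

When $\beta=(1+\alpha)/2$, we combine two kinds of samples. A sample from $\Gamma^+(v)$ costs only a factor $d+1$ in the count. A sample from the rest of the cluster costs a factor $n$, but it is very reliable on the vertices that the cheap samples leave undecided.

**Proposition 6.5.** *If $\beta=(1+\alpha)/2$, then $N(n,d)\le n^{O(1+\ell/\lambda)}$.*

**Proof.** Here $2\beta-1=\alpha$ and $1-\beta=\gamma$. Let $C$ be a cluster of size $s$ with first vertex $v$, and take $U$ from Lemma 6.3. Put $A=\Gamma^+(v)\cap C$ and $R=C\setminus A$, so that $|R|\le\gamma s$. Let $\delta$ be the largest power of $\frac12$ with $\delta\le\frac{\gamma}{16}\exp(-\lambda/4)$.

Record $U$, $s$, $v$, $|A|$, and the list given by Lemma 6.1 for $A$, $U$, and $\delta$. The list consists of $O(\delta^{-2}\ell)$ vertices of $\Gamma^+(v)$. Since $\ell=2L\exp(-\lambda)$, the logarithm of the number of possible lists is

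$$O\big(\ell^2\exp(\lambda/2)\big)=O\big(L\ell\exp(-\lambda/2)\big)=O(L\ell/\lambda).$$

Now consider $u\in U$. If $\tilde e(u)\ge(\alpha+\delta)s$, then $e(u,A)>\alpha s$, so $u\in C$. If $\tilde e(u)\le(\alpha-\delta)s$, then $e(u,A)<\alpha s$, so $u\notin C$ by (3.2). Call the other vertices of $U$ *undecided*. They satisfy $|e(u,A)-\alpha s|<2\delta s$. Hence, for undecided $u$,

$$e(u,R)>(\gamma-2\delta)s\ge|R|-2\delta s\ \text{ if }u\in C,\qquad e(u,R)<2\delta s\ \text{ if }u\notin C. \tag{6.2}$$

If no undecided vertex belongs to $C$, record this fact, which determines $C\cap U$. Otherwise (6.2) gives $|R|>(\gamma-2\delta)s\ge\gamma s/2$. Guess that an undecided vertex is a member exactly when it is adjacent to a uniformly random vertex of $R$. By (6.2), the guess is wrong with probability at most $4\delta/\gamma$. The probability that at least half of $k$ independent guesses are wrong is therefore at most

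$$2^k(4\delta/\gamma)^{k/2}\le\exp(-\lambda k/8).$$

For $k=\lfloor8\lambda^{-1}\log D\rfloor+1=O(1+\ell/\lambda)$, this is less than $1/D$. So some list of $k$ vertices classifies every undecided vertex correctly by majority vote. Recording it costs a factor $n^k$ and determines $C\cap U$. Lemma 6.3 then recovers $C$. □

Combining the upper and lower bounds, we obtain our main theorem.

**Theorem 6.6.** *Fix rationals $0<\alpha<\beta\le1$. Uniformly for $d_0\le d\le n$,*

$$N(n,d)=\begin{cases} n\cdot d^{\Theta(\log d)} & \text{if } \beta>(1+\alpha)/2,\\[2pt] n^{\Theta\left(1+\frac{\log d}{\log(2\log n/\log d)}\right)} & \text{if } \beta=(1+\alpha)/2,\\[2pt] n^{\Theta\left(\log\left(2+\frac{d}{\log n}\right)\right)} & \text{if } \beta<(1+\alpha)/2.\end{cases}$$

*The clusters of any $d$-degenerate graph on $n$ vertices can be listed deterministically in time $N(n,d)^{O(1)}$.*

**Proof.** The first case follows from Propositions 5.2 and 6.2, the second from Corollary 5.6 and Proposition 6.5, and the third from Corollary 5.5 and Proposition 6.4. To list the clusters, decode every possible description, test each resulting set against Definition 3.1, and discard duplicates. □

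**Corollary 6.7.** *Let $d=d(n)$ satisfy $d_0\le d\le n$. In the three cases of Theorem 6.6, respectively, $N(n,d)=n^{O(1)}$ if and only if*

$$d=2^{O(\sqrt{\log n})},\qquad d=(\log n)^{O(1)},\qquad d=O(\log n).$$

**Proof.** The first and third cases are immediate. In the second, the condition is $\ell=O(\lambda)$. It implies $\ell=O(\log L)$, because $\lambda\le\log(2L)$. Conversely, if $\ell=O(\log L)$, then $\lambda\ge\frac12\log L$ for large $n$, so $\ell=O(\lambda)$. □

Theorem 6.6 also shows that the exponential factor in Theorem 4.3 is necessary when $\beta<(1+\alpha)/2$. No bound of the form $2^{o(d)}n^c$ can hold for any constant $c$, since $d=\lceil a\log n\rceil$ gives $n^{\Omega(\log a)}$ clusters for every large constant $a$.

Finally, all our examples have treewidth at most $d$, and every graph of treewidth at most $d$ is $d$-degenerate. Theorems 4.3 and 6.6 therefore remain true with treewidth in place of degeneracy.

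## 7. Summary and Future Work

We have measured how far sparsity can replace the champion and gap assumptions of Mishra et al. For fixed rational parameters and sufficiently large fixed degeneracy, the worst-case number of clusters has exponent exactly $\lfloor(1-\alpha)/(\beta-\alpha)\rfloor$, and a simple algorithm matches it. For growing degeneracy there are three regimes, and in each our examples are optimal up to a constant factor in the exponent.

Several questions remain. We have not determined the constants in Theorem 6.6. Our examples need $d\ge d_0(\alpha,\beta)$, so the exponent may be smaller in a particular class such as planar graphs. Our lower bounds concern the number of clusters, and hence the time needed to list them. They leave open whether a single cluster of a prescribed size can be found in time $f(d)\,n^{c}$ with $c<t$ when $t\ge2$.
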